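\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\ML}{\operatorname{ML}}
\newcommand{\Solve}{\operatorname{Solve}}

\title{Almost Optimal Total Oracle Complexity for Stochastic Decentralized
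Non-Smooth Convex-Concave Problems over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic non-smooth convex-concave saddle point problems whose
objective is spread over $n$ nodes of a time-varying network with condition
number $\chi$. The best known method reaches accuracy $\eps$ with
$\cO(\chi MR/\eps)$ communications and $\cO((M+\sigma)^2R^2/\eps^2)$ oracle
calls at every node. Each node thus works as much as a single machine that
solves the whole problem. We show that this work can be divided among the nodes.
For every fixed $\delta>0$, our method uses $\cO(\chi\log(2n)MR/\eps)$
communications and $\cO(n^{\delta-1}(M+\sigma)^2R^2/\eps^2)$ expected oracle
calls per node. The total number of calls is optimal up to the factor $n^\delta$.
The same saving holds for strongly convex-strongly concave problems and for
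exact oracles. It requires neither smoothness nor similarity of the local
functions, and all guarantees are for the duality gap.
\end{abstract}

\section{Introduction}

Saddle point problems with distributed data appear in robust and adversarial
learning, resource allocation and games. In the decentralized setting, node $i$
has access to one function $f_i$ and exchanges vectors with its current
neighbors. A method is judged by the number of communications and by the number
of oracle calls that the nodes make.

For non-smooth convex minimization over a fixed network, $\cO(1/\eps)$
communications and $\cO(1/\eps^2)$ calls per node suffice \cite{lan,scaman}.
Saddle point problems over fixed networks are treated in \cite{kuruzov}, and
deterministic minimization over time-varying networks in \cite{kovalev24}.
The closest work to ours is that of Divilkovskiy and Gasnikov \cite{dg}, who
extend the rates of \cite{kovalev24} to stochastic oracles and saddle point
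problems. In all these results the work of a node does not decrease with $n$.
The minibatch subgradient method does divide the work, but needs order
$1/\eps^2$ averaging steps. Recent results on the benefit of many nodes assume
smooth objectives \cite{kluger}, or Lipschitz operators and a common oracle
\cite{novoselov}.

In this paper, we reduce the number of calls per node in Theorems~2 and~3 of
\cite{dg} by the factor $n^{1-\delta}$, at the cost of a factor $\log(2n)$ in
communications. More generally, for any $s\in[1,n]$ we save $s^{1-\delta}$ and
pay $\log(2s)$. The case $s=1$ recovers the rates of \cite{dg}. No logarithm of
$1/\eps$ appears. We also bound the duality gap, whereas \cite{dg} compares the
output with one fixed solution. See Table~\ref{tab}. The saving concerns the
number of calls. It does not concern parallel time, for which
\cite{kovalev24} gives a lower bound independent of $n$.

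\begin{table}[h]
\centering
\caption{Summary of results for $r=0$ and fixed $\delta>0$. For $r>0$, replace
$R/\eps$ by $1/\sqrt{r\eps}$.}\label{tab}
\begin{tabular}{lcc}
\toprule
& Communications & Expected calls of all nodes together\\
\midrule
\cite{dg} & $\chi MR/\eps$ & $n\,(M+\sigma)^2R^2/\eps^2$\\
Corollary~\ref{cor}, $s=n$ & $\chi\log(2n)MR/\eps$ & $n^{\delta}(M+\sigma)^2R^2/\eps^2$\\
Lower bounds (Section~\ref{sec:rate}) & $\chi MR/\eps$ & $(M+\sigma)^2R^2/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

We use several known tools: multilevel estimation of proximal points
\cite{blanchet,asi}, the hybrid proximal extragradient step \cite{solodov},
recursive regularization \cite{allenzhu,chenluo}, gradient tracking
\cite{nedic}, and error feedback for gossip \cite{kovalev21}. Chen and Luo
\cite{chenluo} already combine recursive regularization with multilevel
estimation for smooth problems on one machine. Our main addition is a recursion
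in which the dual variables need not be computed. They are represented by short
programs, and the nodes evaluate these programs accurately only on rare random
occasions.

\section{Problem statement}

For $r\ge0$, the problem is
\begin{equation}\label{prob}
\min_{\xi\in\R^{d_\xi}}\max_{\zeta\in\R^{d_\zeta}}
\Big[p(\xi,\zeta)=\frac1n\sum_{i=1}^nf_i(\xi,\zeta)
+\frac r2\|\xi\|^2-\frac r2\|\zeta\|^2\Big].
\end{equation}
Convex minimization is the case $d_\zeta=0$. We write
$x=(\xi,\zeta)\in\cH=\R^{d_\xi+d_\zeta}$ and
$\mT_i(x)=\partial_\xi f_i(x)\times\partial_\zeta(-f_i)(x)$.

\begin{assumption}\label{as:f}
Every $f_i:\cH\to\R$ is convex in $\xi$ and concave in $\zeta$, and
$\|g\|\le M$ for all $x$ and $g\in\mT_i(x)$. If $r=0$, problem \eqref{prob} has
a solution $x^*$ with $\|x^*\|\le R$.
\end{assumption}

The operators $\mT_i$ are maximal monotone \cite{rock}. For $r>0$ the solution
$x^*$ exists and is unique. For $u=(\xi',\zeta')$ and $x=(\xi,\zeta)$ put
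$\Phi_i(u,x)=f_i(\xi',\zeta)-f_i(\xi,\zeta')$ and
\[
\Psi(u,x)=p(\xi',\zeta)-p(\xi,\zeta')
=\frac1n\sum_{i=1}^n\Phi_i(u,x)+\frac r2\|u\|^2-\frac r2\|x\|^2 .
\]
The function $\Phi_i(\cdot,x)$ is convex and $2M$-Lipschitz. The subgradient
inequalities in the two blocks, and strong convexity-concavity of $p$, give
\begin{equation}\label{eq:phi}
\Phi_i(u,x)\le\ip{g}{u-x}\quad\text{for }g\in\mT_i(u),\qquad
\Psi(u,x^*)\ge\frac r2\|u-x^*\|^2 .
\end{equation}

\begin{definition}[Duality gap]
Let $\Gap(u)=\sup_{x\in\cH}\Psi(u,x)$ if $r>0$, and
$\Gap(u)=\sup_{\|x\|\le R}\Psi(u,x)$ if $r=0$.
\end{definition}

The criterion in \cite{dg} is $\Psi(u,x^*)$, which is at most $\Gap(u)$.

\section{Stochastic decentralized setting}

We use the network model of \cite{kovalev24,dg}. One communication at time
$\tau$ multiplies the local vectors by a gossip matrix
$\mW(\tau)\in\R^{n\times n}$, whose off-diagonal entries vanish outside the
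edges present at that time.

\begin{assumption}\label{as:w}
There is $\chi\ge1$ such that, for all $\tau$, we have
$\mW(\tau)\mathbf 1=\mW(\tau)^\top\mathbf 1=0$ and
$\|v-\mW(\tau)v\|^2\le(1-1/\chi)\|v\|^2$ whenever $\sum_iv_i=0$.
\end{assumption}

\begin{assumption}\label{as:o}
A call of node $i$ at $x$ returns $\tilde g_i(x)$ with
$\E\tilde g_i(x)\in\mT_i(x)$ and
$\E\|\tilde g_i(x)-\E\tilde g_i(x)\|^2\le\sigma^2$. Each call, at any node, uses
a fresh independent sample.
\end{assumption}

This is the oracle of \cite{dg}, with independence of the samples required
explicitly. We denote by $N_i$ the number of calls made by node $i$. Between two
communications the nodes work in parallel. The \emph{parallel oracle time} is
the sum, over these periods, of the largest number of calls made by one node.

On $\cH^n$ we use the normalized inner product
$\ip uv=\frac1n\sum_i\ip{u_i}{v_i}$, and we identify $x\in\cH$ with
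$(x,\dots,x)$. We write $\bar u=\frac1n\sum_iu_i$ and $\mP u=u-\bar u$.
For a random vector, $|u|=(\E\|u\|^2)^{1/2}$. Finally, $V^2=4M^2+\sigma^2$.

\section{Primal-dual reformulation and the algorithm}

For minimization, one may apply an accelerated gradient method to Moreau
envelopes, as \cite{asi} does on one machine. This acceleration is not available
for general monotone operators. The method of \cite{dg} instead updates dual
vectors at every node in every round. The error in such a vector stays at its
node and is not reduced by averaging. We therefore compute dual vectors only
once in about $\sqrt s$ rounds, and represent them implicitly in between.

Fix $s\in[1,n]$ and an integer $L\ge1$, the depth of the recursion. Put
\begin{equation}\label{eq:par}
m=\lceil\log_2(2\sqrt s)\rceil,\quad c=2^{\lceil m/L\rceil},\quad
\ell=15cmL,\quad \Pi=4^m(60m)^{2L},\quad \gamma=\Pi^{-6}.
\end{equation}
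Thus $2\le c\le2^m\le c^L$ and $\Pi\ge14400$. Let $\Mix(v)$ be the result of
$\lceil2\chi\ln(1/\gamma)\rceil$ steps
$v\leftarrow v-(\mW(\tau)\otimes I)v$. By Assumption~\ref{as:w}, $\Mix$
preserves the mean and $\|\mP\Mix(v)\|\le\gamma\|\mP v\|$.

\paragraph{Auxiliary problems.}
For $\lambda>0$ and $x,b\in\cH^n$, define the \emph{response}
$y=Y_\lambda(x,b)$ by
\[
y_i\in\mT_i\big(x_i-\lambda(y_i-b_i)\big),\qquad i=1,\dots,n .
\]
It exists and is unique because resolvents of maximal monotone operators are
single-valued and everywhere defined \cite{minty}. Also $\|y_i\|\le M$.
For $y'=Y_\lambda(x',b')$, monotonicity gives
\begin{equation}\label{eq:coco}
\lambda\|y-y'\|^2\le\ip{y-y'}{x-x'+\lambda(b-b')},\qquad
\|y-y'\|\le\|x-x'\|/\lambda+\|b-b'\| ,
\end{equation}
and the same holds at each node separately. For $Q=(\mu,\lambda,a,b)$ with
$\mu>0$ and $a\in\cH$, put
\[
F_Q(x)=\mu(x-a)+\overline{Y_\lambda(x,b)}\quad(x\in\cH),\qquad
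\kappa(Q)=2/\sqrt{\lambda\mu}.
\]
We call $(a,b)$ the center of $Q$. The map $F_Q$ is $\mu$-strongly monotone and
$(\mu+1/\lambda)$-Lipschitz. Let $x_Q$ be its zero, $y_Q=Y_\lambda(x_Q,b)$ and
$z_Q=(x_Q,y_Q)$. We measure pairs $z=(x,y)$ by
\[
\|z\|_Q^2=\mu^2\|x\|^2+\lambda\mu\|y\|^2,\qquad |z|_Q^2=\E\|z\|_Q^2 .
\]

\paragraph{Programs.}
A \emph{program} is a list of instructions $y\leftarrow Y_\lambda(x,b)$. Here
$x$ is a stored primal vector, and $b$ is a convex combination of a stored dual
vector and results of earlier instructions. Node $i$ keeps the $i$th components
of the stored vectors. Writing an instruction costs no oracle calls.

To approximate an instruction, node $i$ sets $w=x_i+\lambda b_i$ and runs
\begin{equation}\label{eq:local}
y_0=0,\qquad g_t=\tilde g_i(w-\lambda y_t),\qquad
y_{t+1}=\frac1{t+1}\sum_{j=0}^tg_j .
\end{equation}
The \emph{$T$-step evaluation} of a program executes the instructions in order,
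replacing each response by $y_T$. We also need the weighted averages
\begin{equation}\label{eq:GB}
G^T=\sum_{t=1}^T\pi_tg_t,\qquad B^T=\sum_{t=1}^T\pi_ty_t,\qquad
\pi_t=\frac{2t}{T(T+1)} .
\end{equation}

\paragraph{Estimators.}
Given a tolerance $0<\nu\le M$, let $\bar T$ be the least power of two with
$\bar T\ge c\ell^2V^2/\nu^2$, and let $h=36m\ell^2V^2/(s\nu^2)$. For a sequence
$(Z^T)$ of local random vectors, put $Z^{1/2}=0$ and
\[
\ML_\nu(Z)=\sum_{T=1,2,4,\dots,\bar T}\frac{I_T}{p_T}\,(Z^T-Z^{T/2}),\qquad
p_T=\min\{1,h/T\}.
\]
The $I_T$ are fresh private Bernoulli$(p_T)$ variables. A node computes only
those $Z^T$ that occur in a term with $I_T=1$. For a program $y$, let $\hat y_i$
be $\ML_\nu$ applied to fresh $T$-step evaluations of $y$ at node $i$, and put
\[
\Est(y,\nu)=\Mix(\hat y-q).
\]
Here $q\in\cH^n$ is a tracking vector with $\bar q=0$, supplied by
Algorithm~\ref{alg:main}.

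\begin{algorithm}[h]
\caption{$\Solve(\mu,\lambda,a,b;\,x,y;\,\nu)$, where
$\kappa=2/\sqrt{\lambda\mu}=2^J$ and $J\in\{0,\dots,m\}$}\label{alg:solve}
\begin{algorithmic}[1]
\State \textbf{if} $J=0$ \textbf{then return} $a-\Est(Y_\lambda(x,b),\nu/3)/\mu$
\For{$j=0,\dots,J-1$}
\State $\mu_j=4^j\mu$,\quad $c_j=\min\{c,2^{J-j}\}$,\quad $\nu_j=\nu\sqrt{c_j}/(40m)$
\For{$14c_j$ steps}
\State $(a',b')=(1-1/c_j)(x,y)+(a,b)/c_j$
\State $v=\Solve(c_j\mu_j,c_j\lambda,a',b';\,x,y;\,\nu_j)$
\State $y\leftarrow Y_{c_j\lambda}(v,b')$ \Comment{Only writes an instruction}
\State $x\leftarrow a'-\Est(y,\nu_j)/(c_j\mu_j)$ \Comment{Oracle calls and communication}
\EndFor
\State $a\leftarrow(a+3x)/4$
\EndFor
\State \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:solve}, the primal variables $a,a',x,v$ are stored vectors
in $\cH^n$, and the dual variables $b,b',y$ are symbolic. A call returns only a
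primal vector, so all instructions written during the call are erased when it
ends. This keeps the programs short. The loop over $j$ makes the residual $F_Q$
small, which allows the caller to replace the erased history by one instruction.

\begin{algorithm}[h]
\caption{Main method for $r>0$, with accuracy parameter $\Gamma\ge2$}\label{alg:main}
\begin{algorithmic}[1]
\State $x=0$,\quad $q=0$
\For{$t=1,\dots,\min\{m,\lceil\log_2\Gamma\rceil\}$} \Comment{First phase}
\State $x\leftarrow\Mix\big(\Solve(r,4^{1-t}/r,0,0;\,x,0;\,2^{-t}M)\big)$
\EndFor
\State \textbf{if} $\Gamma\le2^m$ \textbf{then return} $x_o=\bar x$
\State $K=16\lceil2^{-m}\Gamma\rceil$,\quad $\nu=2^{-m}M/\sqrt K$,\quad
$\mu_0=4r$,\quad $x^0=x$,\quad $b^0=q^0=S^0=0$
\For{$k=1,\dots,K$} \Comment{Second phase}
\State $\mu_k>0$ solves $\mu_k^2-r\mu_k=\mu_{k-1}^2$;\quad
$\lambda_k=4^{1-m}/\mu_k$,\quad $a^k=(1-r/\mu_k)x^{k-1}$
\State $v^k=\Solve(\mu_k,\lambda_k,a^k,b^{k-1};\,x^{k-1},b^{k-1};\,\nu)$, using $q=q^{k-1}$
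\State $\hat y_i^k=\ML_\nu(G)$ and $\hat b_i^k=\ML_\nu(B)$, using \eqref{eq:GB} with
$\lambda=\lambda_k$, $w=v_i^k+\lambda_kb_i^{k-1}$
\State $x^k=\Mix\big(a^k-(\hat y^k-q^{k-1})/\mu_k\big)$
\State $S^k=\Mix(S^{k-1}+v^k/\lambda_k)$,\quad
$b^k=\hat b^k+S^k-S^{k-1}-v^k/\lambda_k$ \Comment{Error feedback}
\State $q^k=b^k-\Mix(b^k-q^{k-1})$ \Comment{Tracking}
\EndFor
\State \textbf{return} $x_o=\sum_{k=1}^K\mu_k\bar v^k\big/\sum_{k=1}^K\mu_k$
\end{algorithmic}
\end{algorithm}

Note that $\bar q^k=0$ for all $k$. As in \cite{kovalev24,dg}, the output is the
mean of vectors held by the nodes.

\section{Almost optimal convergence rate}\label{sec:rate}

Assumptions~\ref{as:f}--\ref{as:o} hold from now on. We begin with lower bounds.
Consider methods that form linear combinations of subgradients and received
vectors. Theorems~1 and~2 of \cite{kovalev24} show that, even for $\sigma=0$,
they need in the worst case $\Omega(\chi M/\sqrt{r\eps})$ communications and
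parallel oracle time $\Omega(M^2/(r\eps))$. For $r=0$ the bounds are
$\Omega(\chi MR/\eps)$ and $\Omega(M^2R^2/\eps^2)$. The total number of calls is
at least the parallel oracle time. The dependence on $\sigma$ follows from the
classical two-point argument.

\begin{proposition}[Lower bound on the total number of calls]\label{prop}
Let $r>0$ and $\eps\le M^2/(16r)$. Any method that guarantees
$\E\Gap(x_o)\le\eps$ has $\sum_i\E N_i=\Omega(\sigma^2/(r\eps))$ on some
instance. For $r=0$ and $\eps\le MR/8$, the bound is
$\Omega(\sigma^2R^2/\eps^2)$.
\end{proposition}

In the two theorems, $\cO$ hides only absolute constants, and
\[
H=L^3(30m)^{3L+5}s^{2/L}.
\]

\begin{theorem}[Upper bound in the strongly monotone case]\label{th:strong}
Let $r>0$, $0<\eps\le M^2/r$, $s\in[1,n]$ and $L\ge1$. For a suitable absolute
constant $C_0$, Algorithm~\ref{alg:main} with $\Gamma=C_0M/\sqrt{r\eps}$
achieves $\E\Gap(x_o)\le\eps$ with
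\[
\cO\Big(L\,56^L\log(2s)\,\frac{\chi M}{\sqrt{r\eps}}\Big)\ \text{communications}
\quad\text{and}\quad
\E N_i=\cO\Big(\frac Hs\cdot\frac{(M+\sigma)^2}{r\eps}\Big)\ \text{for every }i .
\]
If $M/\sqrt{r\eps}\ge s^{3/2}\ln n$, the last bound also holds for
$\E\max_iN_i$. The parallel oracle time is always $\cO(H(M+\sigma)^2/(r\eps))$.
\end{theorem}

\begin{theorem}[Upper bound in the monotone case]\label{th:mono}
Let $r=0$ and $0<\eps\le MR$. Algorithm~\ref{alg:main}, applied to a regularized
problem, satisfies all conclusions of Theorem~\ref{th:strong} with
$1/\sqrt{r\eps}$ replaced by $R/\eps$.
\end{theorem}

For larger $\eps$, the point $0$ is already accurate enough.

\begin{corollary}[Almost linear reduction of the work per node]\label{cor}
Fix $\delta>0$, and let $s\in[1,n]$. With constants depending only on $\delta$,
the number of communications and the expected number of calls per node are
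\begin{align*}
&\cO\Big(\log(2s)\frac{\chi M}{\sqrt{r\eps}}\Big)
&&\text{and}&&\cO\Big(\frac{(M+\sigma)^2}{s^{1-\delta}\,r\eps}\Big)&&\text{if }r>0,\\
&\cO\Big(\log(2s)\frac{\chi MR}{\eps}\Big)
&&\text{and}&&\cO\Big(\frac{(M+\sigma)^2R^2}{s^{1-\delta}\,\eps^2}\Big)&&\text{if }r=0 .
\end{align*}
With $s=n$ and another choice of $L$, the communications and the expected total
number of calls are both within a factor $\exp(\cO(\sqrt{\log n\log\log n}))$ of
the lower bounds as $n\to\infty$.
\end{corollary}

The proofs are in Appendices~\ref{app:lem}--\ref{app:rest}.

\begin{remark}
The proofs apply to any maximal monotone operators $\mT_i$ on $\cH$ bounded by
$M$, with $\Phi_i(u,x)=\max_{g\in\mT_i(x)}\ip g{u-x}$. Different constants
$r_\xi,r_\zeta>0$ in the two blocks are handled by the rescaling used in
\cite{dg}. The variables $(\sqrt{r_\xi}\,\xi,\sqrt{r_\zeta}\,\zeta)$ give the
bounds of Theorem~\ref{th:strong} with $r=\min\{r_\xi,r_\zeta\}$.
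\end{remark}

\section{Conclusion}

A time-varying network can solve a stochastic non-smooth saddle point problem
with almost the oracle budget of one machine, while the number of communications
remains of order $1/\eps$. Our constants are large, and the parallel oracle time
may exceed that of \cite{dg} by the factor $s^\delta$. We do not know whether
$n^\delta$ can be replaced by a power of $\log n$, or whether the factor
$\log(2n)$ in communications is necessary.

\appendix

\section{Auxiliary lemmas}\label{app:lem}

The order of operations and all scalar parameters of the two algorithms are
deterministic. All random vectors below have finite second moments. In
Lemmas~\ref{lem:local} and~\ref{lem:ml}, the stored inputs are fixed, so these
lemmas apply conditionally on the past.

\begin{lemma}\label{lem:local}
Fix a node $i$ and $T\ge1$.
\begin{enumerate}
\item[(a)] The $T$-step evaluation $Z^T$ of a program with at most $\ell$
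instructions and exact value $y$ satisfies $|Z^T-y|\le\ell V/\sqrt T$.
\item[(b)] Let $y\in\mT_i(w-\lambda y)$. Then $|G^T-y|$ and $|B^T-y|$ are at most
$4V/\sqrt T$. The point $u=w-\lambda\E B^T$ satisfies
\[
\Phi_i(u,x)\le\ip{\E G^T}{u-x}+6\lambda V^2/T\qquad\text{for all }x\in\cH .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider \eqref{eq:local} with $y\in\mT_i(w-\lambda y)$. Put
$\Sigma_t=t(y_t-y)$, so that $\Sigma_{t+1}=\Sigma_t+g_t-y$. We have
$|g_t-y|\le V$, and monotonicity gives $\E\ip{g_t-y}{\Sigma_t}\le0$. Hence
$|\Sigma_t|^2\le tV^2$, that is, $|y_t-y|\le V/\sqrt t$. By \eqref{eq:coco}, each
instruction increases the largest error made so far by at most $V/\sqrt T$.
This proves (a).

By convexity, $|B^T-y|^2\le\sum_t\pi_tV^2/t\le2V^2/T$. Summation by parts gives
$G^T=2y_{T+1}-B^T$, so $|G^T-y|\le(2+\sqrt2)V/\sqrt T$. Put $u_t=w-\lambda y_t$,
so that $u=\sum_t\pi_t\E u_t$. By convexity and \eqref{eq:phi},
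\begin{align*}
\Phi_i(u,x)&\le\sum_t\pi_t\E\ip{g_t}{u_t-x}\\
&=\ip{\E G^T}{u-x}-\lambda\sum_t\pi_t\E\ip{g_t-y}{y_t-y}
+\lambda\ip{\E G^T-y}{\E B^T-y}.
\end{align*}
The last term is at most $5\lambda V^2/T$. The middle term, with its sign, equals
\[
\frac{\lambda}{T(T+1)}\sum_{t=0}^T
\big(|\Sigma_t|^2-|\Sigma_{t+1}|^2+|g_t-y|^2\big)\le\frac{\lambda V^2}T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ml}
Suppose that $\|y_i\|\le M$, that $|Z_i^T-y_i|\le\ell V/\sqrt T$, and that
$Z_i^T$ costs at most $\ell T$ calls. Let the nodes independently compute
$\hat y_i=\ML_\nu(Z_i)$. Then $\E\hat y_i=\E Z_i^{\bar T}$ and
\[
\|\E\hat y-y\|\le\nu/\sqrt c,\qquad |\hat y-y|\le\sqrt s\,\nu,\qquad
\big|\overline{\hat y-\E\hat y}\big|\le\nu .
\]
A node makes $\cO(m^2\ell^3V^2/(s\nu^2))$ calls in expectation, and never more
than $4c\ell^3V^2/\nu^2$.
\end{lemma}

\begin{proof}
The expectation telescopes, and $|Z_i^{\bar T}-y_i|\le\nu/\sqrt c$. Since
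$\bar T\le2c\ell^2V^2/\nu^2$, we have $\bar T/h\le cs\le2^{3m}$. So at most $3m$
levels have $p_T<1$. Also $|Z_i^T-Z_i^{T/2}|^2\le6\ell^2V^2/T$, including for
$T=1$. The coins are independent, so
\[
|\hat y_i-y_i|^2=|Z_i^{\bar T}-y_i|^2+\sum_T(p_T^{-1}-1)|Z_i^T-Z_i^{T/2}|^2
\le\frac{\nu^2}c+\frac{18m\ell^2V^2}h\le s\nu^2 .
\]
The variance of the mean over the nodes is at most $s\nu^2/n\le\nu^2$. The
expected cost is at most
$\frac32\ell\sum_T\min\{T,h\}\le\frac32\ell h(2+3m)$, and the cost never exceeds
$2\ell\bar T$.
\end{proof}

Since $\ell\ge4$, Lemma~\ref{lem:ml} applies to both parts of
Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:hpe}
Let $Q=(\mu,\lambda,a,b)$, $x\in\cH$, $y=Y_\lambda(x,b)$ and $z=(x,y)$. Then
\begin{equation}\label{eq:res}
\|z-z_Q\|_Q\le\|F_Q(x)\| .
\end{equation}
Let $z^\star$ be the solution of $(\mu,\lambda,a^\star,b^\star)$, and put
$\Delta=(a-a^\star,b-b^\star)$ and $z^+=(a-\bar y/\mu,\,y)$. Then
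\begin{equation}\label{eq:hpe}
\|z^+-z^\star\|_Q^2\le\|\Delta\|_Q^2-\|z-z^\star-\Delta\|_Q^2+\|F_Q(x)\|^2 .
\end{equation}
In particular, $\|z_Q-z^\star\|_Q\le\|\Delta\|_Q$.
\end{lemma}

\begin{proof}
By \eqref{eq:coco},
$\|z-z_Q\|_Q^2\le\mu\ip{F_Q(x)}{x-x_Q}\le\|F_Q(x)\|\,\|z-z_Q\|_Q$, which is
\eqref{eq:res}. Put $e=z-z^\star$ and $e^+=z^+-z^\star$. The primal component of
$\Delta-e^+$ is $(\bar y-\bar y^\star)/\mu$. Hence \eqref{eq:coco}, multiplied
by $2\mu$, reads
\[
0\le2\ip{\Delta-e^+}{e}_Q
=\|\Delta\|_Q^2-\|e^+\|_Q^2-\|e-\Delta\|_Q^2+\|e-e^+\|_Q^2 .
\]
Since $\|e-e^+\|_Q=\|F_Q(x)\|$, this is \eqref{eq:hpe}. For the last claim take
$x=x_Q$.
\end{proof}

\begin{lemma}\label{lem:count}
Consider a call of $\Solve$ in which $y=b$ is a stored vector. It calls $\Est$
at most $56^L\kappa$ times, on programs with at most $\ell$ instructions. The
tolerances $\nu'$ of these calls satisfy $\nu'\le\sqrt\kappa\,\nu$ and
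$\sum(\nu')^{-2}\le9(30m)^{3L}\nu^{-2}$.
\end{lemma}

\begin{proof}
We prove the bounds on calls and tolerances with $l$ in place of $L$ whenever
$\kappa\le c^l$, by induction on $l$. They are clear for $\kappa=1$. A recursive
call in stage $j$ has parameter $2^{-j}\kappa/c_j\le c^{l-1}$. The number of
calls of $\Est$ is therefore at most
\[
\sum_j14c_j\big(56^{l-1}2^{-j}\kappa/c_j+1\big)
\le28\cdot56^{l-1}\kappa\sum_j2^{-j}\le56^l\kappa .
\]
Similarly,
$\nu^2\sum(\nu')^{-2}\le14m(40m)^2\big(9(30m)^{3l-3}+1\big)\le9(30m)^{3l}$.
The bound on $\nu'$ follows from $\nu_j\le\sqrt{c_j}\,\nu$. At any time at most
$L$ calls with $\kappa>1$ are unfinished, and each has written at most $14cm$
instructions of its own. A call with $\kappa=1$ adds one more.
\end{proof}

The next lemma is the main estimate. It concerns the recursion without
disagreement between the nodes. Step~2 of its proof adapts the recursive
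anchoring argument of \cite{allenzhu,chenluo}.

\begin{lemma}\label{lem:solve}
Run Algorithm~\ref{alg:solve} with primal variables in $\cH$, exact responses,
and possibly random inputs $a,b,x,y$. Suppose that every call $\Est(y',\nu')$
returns $\bar y'+\psi+e$, where $e$ is determined by the past, $\psi$ has zero
mean given the past, $|\psi|\le\nu'$ and $|e|\le\nu'/\sqrt c$. Let
$Q=(\mu,\lambda,a,b)$, $D=|(x,y)-z_Q|_Q$ and $\kappa\le c^l$. Then the output
$x_{\rm out}$ and every $y'$ passed to $\Est$ satisfy
\[
|F_Q(x_{\rm out})|\le\tfrac5{16}D+\nu,\qquad |y'-y_Q|\le7^l\kappa(D+\nu).
\]
\end{lemma}

\begin{proof}
If $\kappa=1$, then $1/\lambda=\mu/4$, and \eqref{eq:coco} gives
$|y'-y_Q|\le D/4$. Since $x_Q=a-\bar y_Q/\mu$, we get
$\mu|x_{\rm out}-x_Q|\le D/4+2\nu/3$. The map $F_Q$ is $\frac54\mu$-Lipschitz,
so both claims hold.

For $\kappa>1$ we use induction on $l$. Let $Q_j=(\mu_j,\lambda,a_j,b)$, where
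$a_j$ is the value of $a$ in stage $j$.

\emph{Step 1: one inner step.}
Let $z=(x,y)$ be the current pair in stage $j$, and put $z^\star=z_{Q_j}$ and
$d=|z-z^\star|_{Q_j}$. Let $Q'$ be the problem of the recursive call. Then
$\|\cdot\|_{Q'}=c_j\|\cdot\|_{Q_j}$. Put $\tilde z=(v,Y_{c_j\lambda}(v,b'))$ and
$\rho=|F_{Q'}(v)|$. The induction hypothesis and \eqref{eq:res} give
$\rho\le\frac13(|z-\tilde z|_{Q'}+\rho)+\nu_j$, so
\[
\rho\le\tfrac12|z-\tilde z|_{Q'}+\tfrac32\nu_j .
\]
The pair $z^\star$ also solves the problem with parameters
$c_j\mu_j,c_j\lambda$ and center $(1-1/c_j)z^\star+(a_j,b)/c_j$. Thus
\eqref{eq:hpe} applies to $Q'$ with $\Delta=(1-1/c_j)(z-z^\star)$. Put
$A=|\tilde z-z^\star-\Delta|_{Q'}$. Then $|z-\tilde z|_{Q'}\le A+d$, and the
Cauchy--Schwarz inequality gives $\rho^2\le A^2+d^2+\frac92\nu_j^2$. As
$c_j\ge2$,
\[
|z^+-z^\star|_{Q'}^2\le\big((c_j-1)^2+1\big)d^2+\tfrac92\nu_j^2
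\le c_j(c_j-1)d^2+\tfrac92\nu_j^2 .
\]
The next pair differs from $z^+$ by $-(\psi+e)/(c_j\mu_j)$ in the primal
component. The vectors $z^+,z^\star,e$ are determined before $\psi$ is drawn.
The next error $d_+$ therefore satisfies
\[
c_j^2d_+^2\le\Big(1+\frac1{2c_j}\Big)|z^+-z^\star|_{Q'}^2
+(1+2c_j)\frac{\nu_j^2}c+\nu_j^2
\le c_j^2\Big(1-\frac1{2c_j}\Big)d^2+10\nu_j^2 .
\]
Let $D_j$ and $E_j$ be the errors at the start and at the end of stage $j$.
Since $20\nu_j^2/c_j\le(\nu/(8m))^2$, the error after $t$ steps is at most
$\exp(-t/(4c_j))D_j+\nu/(8m)$. In particular, $E_j\le D_j/28+\nu/(8m)$.

\emph{Step 2: the residual.}
Let $x_j$ be the last primal point of stage $j$. Then
$F_{Q_{j+1}}(x)=F_{Q_j}(x)+3\mu_j(x-x_j)$. By \eqref{eq:res} at $x_{Q_j}$,
\begin{equation}\label{eq:drift}
|z_{Q_j}-z_{Q_{j+1}}|_{Q_{j+1}}\le3E_j .
\end{equation}
Since $\|\cdot\|_{Q_{j+1}}\le4\|\cdot\|_{Q_j}$, we get $D_{j+1}\le7E_j$. Also
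$D_0=D$. Summing the bounds on $E_j$ over at most $m$ stages gives
$\sum_jE_j\le D/28+\frac14\sum_jE_j+\nu/8$, so
\begin{equation}\label{eq:sumE}
\sum_jE_j\le D/21+\nu/6 .
\end{equation}
Let $x^\circ=x_{Q_{J-1}}$. We have
$F_Q(x^\circ)=-\sum_{j<J-1}3\mu_j(x^\circ-x_j)$. By \eqref{eq:drift} and
$\sum_{j\le t}3\mu_j\le4\mu_t$,
\[
|F_Q(x^\circ)|\le\sum_{j<J-1}3\mu_j
\Big(\frac{E_j}{\mu_j}+\sum_{t=j}^{J-2}\frac{3E_t}{4\mu_t}\Big)
\le6\sum_{j<J-1}E_j .
\]
As $\mu_{J-1}=1/\lambda$, the map $F_Q$ is $2\mu_{J-1}$-Lipschitz. Hence
$|F_Q(x_{J-1})|\le6\sum_jE_j\le\frac27D+\nu$.

\emph{Step 3: the dual iterates.}
Put $\cE=\kappa(D+\nu)$. By Step~1 and \eqref{eq:sumE}, all errors $d$ are at
most $2(D+\nu)$. The dual component of a pair has norm at most $\kappa/2$ times
its $Q_j$-norm. So every dual iterate of stage $j$ is within $\cE$ of $y_{Q_j}$.
By \eqref{eq:drift} and \eqref{eq:sumE}, also $|y_{Q_j}-y_Q|\le\cE$. This covers
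the calls of $\Est$ made at the current level.

For a recursive call, Lemma~\ref{lem:hpe} gives $|z_{Q'}-z^\star|_{Q_j}\le d$.
Thus $|y_{Q'}-y_Q|\le2\cE$ and $|z-z_{Q'}|_{Q'}\le4c_j(D+\nu)$. Since
$\kappa(Q')\le\kappa/c_j$ and $\nu_j\le c_j\nu$, the induction hypothesis gives
$|y'-y_Q|\le5\cdot7^{l-1}\cE+2\cE\le7^l\cE$.
\end{proof}

\begin{lemma}\label{lem:net}
Run Algorithm~\ref{alg:solve} on the network with stored inputs $a,x$ and $y=b$.
Assume $|\mP a|\le|\mP x|$ and $\sqrt\kappa\,\nu\le M$. Put
\[
Q=(\mu,\lambda,\bar a,b),\qquad D=|(\bar x,b)-z_Q|_Q,\qquad
\omega=\mu|\mP x|+|\mP(b-q)| .
\]
Then the output $v$ satisfies
\[
|F_Q(\bar v)|+\Pi^3\mu|\mP v|\le\tfrac13D+2\nu+4\Pi^3\omega .
\]
\end{lemma}

\begin{proof}
Let $X$ be the maximum of $\mu|\mP x'|$ over the finitely many primal vectors
$x'$ of the run. This is a finite deterministic number. For a program, let
$y^\sharp$ be its exact value, and let $y'$ be its value when each primal vector
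is replaced by its mean. Every instruction has parameter at least $\lambda$, so
\eqref{eq:coco} gives
\[
|y^\sharp-y'|\le\ell X/(\lambda\mu)\le\Pi^2X .
\]
The primal updates are linear, $\Mix$ preserves means, and $\bar q=0$. Hence the
means and the values $y'$ follow the recursion of Lemma~\ref{lem:solve}. By
Lemma~\ref{lem:ml}, the errors satisfy $|\psi|\le\nu'$ and
$|e|\le\nu'/\sqrt c+\Pi^2X$. Lemma~\ref{lem:count} gives
$\nu'/\sqrt c\ge\nu/\Pi$. All tolerances are proportional to $\nu$, so
Lemma~\ref{lem:solve} applies with $\nu+\Pi^3X$ in place of $\nu$:
\begin{equation}\label{eq:boot}
|F_Q(\bar v)|\le\tfrac5{16}D+\nu+\Pi^3X,\qquad
|y'-y_Q|\le\Pi(D+\nu+\Pi^3X).
\end{equation}
For each call of $\Est$ it follows that
\begin{align*}
|\mP(\hat y-q)|
&\le|\hat y-y^\sharp|+|y^\sharp-y'|+|y'-y_Q|+|y_Q-b|+\omega\\
&\le\Pi\nu+\Pi^2X+\Pi(D+\nu+\Pi^3X)+\Pi D+\omega
\le2\Pi(D+\nu)+2\Pi^4X+\omega .
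\end{align*}
Each new primal vector is a convex combination of earlier ones, possibly minus
an output of $\Est$ divided by a number at least $\mu$. There are at most $\Pi$
calls of $\Est$. Therefore
\[
X\le\omega+\Pi\gamma\big(2\Pi(D+\nu)+2\Pi^4X+\omega\big).
\]
As $\gamma=\Pi^{-6}$, this gives $X\le2\omega+3\Pi^{-4}(D+\nu)$. Add $\Pi^3X$ to
both sides of the first inequality in \eqref{eq:boot}, substitute this bound on
the right, and use $6/\Pi\le1/48$.
\end{proof}

\section{Proof of Theorem~\ref{th:strong}}

We show that $\E\Gap(x_o)=\cO(M^2/(r\Gamma^2))$ and then count operations. All
calls of $\Solve$ in Algorithm~\ref{alg:main} meet the conditions of
Lemma~\ref{lem:net}.

\paragraph{First phase.}
Let $Q=(r,\lambda,0,0)$, $u\in\cH$ and $y=Y_\lambda(u,0)$. The Lipschitz bound
and \eqref{eq:phi} at $u-\lambda y_i$ give
\[
\Phi_i(u,x)\le\ip{y_i}{u-x}-\lambda\|y_i\|^2+2\lambda M\|y_i\|
\le\ip{y_i}{u-x}+\lambda M^2 .
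\]
Hence $\Psi(u,x)\le\ip{F_Q(u)}{u-x}-\frac r2\|u-x\|^2+\lambda M^2$, and
\begin{equation}\label{eq:gapres}
\Gap(u)\le\|F_Q(u)\|^2/(2r)+\lambda M^2 .
\end{equation}
Let $Q^t=(r,4^{1-t}/r,0,0)$ for $t\ge0$. By \eqref{eq:gapres} and
\eqref{eq:phi}, $r\|x_{Q^t}-x^*\|\le3M2^{-t}$. Let $x^{(t)}$ be the vector $x$
after iteration $t$, and put
\[
\Theta_t=|F_{Q^t}(\bar x^{(t)})|+\Pi^9r|\mP x^{(t)}| .
\]
By \eqref{eq:res}, the initial distance $D$ in iteration $t$ is at most
\[
\Theta_{t-1}+r\|x_{Q^{t-1}}-x_{Q^t}\|+2^{1-t}M\le\Theta_{t-1}+11M2^{-t}.
\]
Here $\Theta_{t-1}$ may be replaced by its first summand. Lemma~\ref{lem:net}
and the final $\Mix$ then give $\Theta_t\le\frac13\Theta_{t-1}+6M2^{-t}$. Since
$\Theta_0\le M$, induction yields $\Theta_t\le18M2^{-t}$. By \eqref{eq:gapres},
\[
\E\Gap(\bar x^{(t)})\le166M^2/(4^tr).
\]
This settles the case $\Gamma\le2^m$. Otherwise, with $\kappa=2^m$, the second
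phase starts from
\begin{equation}\label{eq:start}
r|\bar x^0-x^*|\le21M/\kappa,\qquad r|\mP x^0|\le18\Pi^{-9}M/\kappa .
\end{equation}

\paragraph{Second phase: notation.}
Put $\theta=2/\kappa$. Then $\lambda_k\mu_k=\theta^2$,
$\theta\le1/\sqrt s$ and $\theta^{-2}\le\Pi$. Also
$r/2\le\mu_k-\mu_{k-1}\le r$ and $\mu_{k-1}^2\ge\frac34\mu_k^2$. Let $\E_k$ be
the expectation given the run up to the computation of $v^k$. Define
\[
y^k=\E_k\hat y^k,\qquad \psi^k=\overline{\hat y^k-y^k},\qquad
u^k=v^k-\lambda_k(\E_k\hat b^k-b^{k-1}),\qquad \beta^k=b^k-\mP S^k .
\]
The vector $S^k-S^{k-1}-v^k/\lambda_k$ has zero mean. Therefore
\begin{equation}\label{eq:beta}
\beta^k=\hat b^k-\mP S^{k-1}-\mP v^k/\lambda_k,\qquad
\mu_k(u^k-\bar v^k)=-\theta^2\,\E_k[\beta^k-\beta^{k-1}] .
\end{equation}
Lemmas~\ref{lem:local}(b) and~\ref{lem:ml} give $|\psi^k|\le\nu$ and,
simultaneously for all $x\in\cH$,
\begin{equation}\label{eq:cert}
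\frac1n\sum_i\Phi_i(u_i^k,x)\le\ip{y^k}{u^k-x}+\lambda_k\nu^2 .
\end{equation}
The gap will be controlled by the sum of the defects
\[
d_k=\mu_k^2|\bar v^k-\bar x^k|^2-\mu_{k-1}^2|\bar v^k-\bar x^{k-1}|^2
+\theta^2|y^k-\beta^k|^2-\theta^2|y^k-\beta^{k-1}|^2 .
\]

\paragraph{The sum of the defects.}
Let $Q_k=(\mu_k,\lambda_k,\bar a^k,b^{k-1})$ and
$y^\circ=Y_{\lambda_k}(\bar v^k,b^{k-1})$. Extend the sequence $\mu_k$ by its
recursion, and put
\begin{gather*}
\Delta_k=|(\bar v^k-\bar x^{k-1},\,y^\circ-b^{k-1})|_{Q_k},\qquad
\rho_k=|F_{Q_k}(\bar v^k)|,\qquad X_k=\mu_k|\mP v^k|,\\
\omega_k=\mu_{k+1}|\mP x^k|+|\mP S^k|+|\mP(b^k-q^k)|,\\
\tau_k=\nu+\Pi^3\omega_{k-1},\qquad \eta_k=\nu+\omega_{k-1}+2\Pi X_k .
\end{gather*}
By \eqref{eq:res}, Lemma~\ref{lem:net} applies with $D\le\Delta_k+\rho_k$.
Rearranging its conclusion gives
\begin{equation}\label{eq:rho}
\rho_k+\Pi^3X_k\le\tfrac12\Delta_k+6\tau_k,\qquad\text{hence}\qquad
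\eta_k\le0.01\Delta_k+2\tau_k .
\end{equation}
By \eqref{eq:coco}, the response $Y_{\lambda_k}(v^k,b^{k-1})$ is within
$|\mP v^k|/\lambda_k\le\Pi X_k$ of $y^\circ$. Lemma~\ref{lem:ml} and
\eqref{eq:beta} then give
\[
\max\big\{|\hat y^k-y^\circ|,\,|y^k-y^\circ|,\,|\beta^k-y^\circ|,\,
|\beta^{k-1}-b^{k-1}|\big\}\le\frac{\eta_k}\theta,\qquad
\big|\overline{\hat y^k-y^\circ}\big|\le2\eta_k .
\]
Moreover,
$\mu_k(\bar v^k-\bar x^k)=F_{Q_k}(\bar v^k)+\overline{\hat y^k-y^\circ}$.
Writing $t_+=\max\{t,0\}$ and using \eqref{eq:rho}, we obtain
\begin{align}
d_k&\le(\rho_k+2\eta_k)^2+4\eta_k^2-\tfrac34(\Delta_k-2\eta_k)_+^2\notag\\
&\le(0.52\Delta_k+10\tau_k)^2+(0.02\Delta_k+4\tau_k)^2
-\tfrac34(0.98\Delta_k-4\tau_k)_+^2\notag\\
&\le-0.44\Delta_k^2+17\Delta_k\tau_k+116\tau_k^2
\le-\tfrac14\Delta_k^2+500\tau_k^2 .\label{eq:dk}
\end{align}

Next we bound the disagreement. Both $\hat y^k$ and $\beta^k$ are within
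$(\Delta_k+\eta_k)/\theta$ of $b^{k-1}$. The three applications of $\Mix$ give
\begin{gather*}
\mu_{k+1}|\mP x^k|\le2\gamma\Big(\eta_k+\frac{\Delta_k+\eta_k}\theta\Big),\qquad
|\mP S^k|\le\gamma\eta_k,\\
|\mP(b^k-q^k)|\le\gamma\big(\omega_{k-1}+|b^k-b^{k-1}|\big)
\le\gamma\Big(2\eta_k+\frac{\Delta_k+\eta_k}\theta\Big).
\end{gather*}
Thus $\omega_k\le\gamma(3\Delta_k+8\eta_k)/\theta\le\Pi^{-5}(\Delta_k+\tau_k)$,
and $\tau_{k+1}\le\nu+\Pi^{-2}(\Delta_k+\tau_k)$. By \eqref{eq:start},
$\tau_1\le\nu+M/\kappa$. Since $\sqrt K\nu=M/\kappa$, the triangle inequality in
$\R^K$ yields
\[
\Big(\sum_k\tau_k^2\Big)^{1/2}\le\frac{3M}\kappa
+2\Pi^{-2}\Big(\sum_k\Delta_k^2\Big)^{1/2}.
\]
Together with \eqref{eq:dk}, this proves
\begin{equation}\label{eq:sumd}
\sum_{k=1}^Kd_k\le9000M^2/\kappa^2 .
\end{equation}

\paragraph{The duality gap.}
Put $A=\sum_{k=1}^K\mu_k\ge rK^2/4$, $u=A^{-1}\sum_k\mu_ku^k$ and
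$\Xi=\sum_k\mu_k\psi^k$. By the Lipschitz bound, convexity and \eqref{eq:cert},
\[
A\Psi(x_o,x)\le2MA\|u-x_o\|+K\theta^2\nu^2
+\sum_k\mu_k\Big(\ip{y^k}{u^k-x}+\frac r2\|\bar v^k\|^2-\frac r2\|x\|^2\Big).
\]
We split
\[
\ip{y^k}{u^k-x}=\ip{y^k}{u^k-\bar v^k}+\ip{\hat y^k}{\bar v^k-x}
-\ip{\psi^k}{\bar v^k-x}.
\]
The quadratic
$w\mapsto\mu_k\ip{\hat y^k}w+\frac{r\mu_k}2\|w\|^2
+\frac{\mu_{k-1}^2}2\|w-\bar x^{k-1}\|^2$ on $\cH$ equals
$\frac{\mu_k^2}2\|w-\bar x^k\|^2$ up to an additive constant. Subtract its
values at $\bar v^k$ and $x$, and sum over $k$. This gives, for all $x$,
\begin{equation}\label{eq:master}
A\Psi(x_o,x)\le U+\frac{\mu_0^2}2\|x-\bar x^0\|^2
-\frac{\mu_K^2}2\|x-\bar x^K\|^2+\ip\Xi{x-x^*},
\end{equation}
where the following random variable does not depend on $x$:
\begin{align*}
U={}&2MA\|u-x_o\|+K\theta^2\nu^2
+\sum_k\mu_k\big(\ip{y^k}{u^k-\bar v^k}-\ip{\psi^k}{\bar v^k-x^*}\big)\\
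&+\frac12\sum_k\big(\mu_k^2\|\bar v^k-\bar x^k\|^2
-\mu_{k-1}^2\|\bar v^k-\bar x^{k-1}\|^2\big).
\end{align*}
The terms with $\psi^k$ have zero mean. By \eqref{eq:beta},
\begin{gather*}
\mu_k\E\ip{y^k}{u^k-\bar v^k}=\frac{\theta^2}2
\big(|\beta^{k-1}|^2-|\beta^k|^2+|y^k-\beta^k|^2-|y^k-\beta^{k-1}|^2\big),\\
A(u-x_o)=-\theta^2\beta^K+\theta^2\sum_k(\hat b^k-\E_k\hat b^k),
\end{gather*}
where we used $\beta^0=0$. The last sum is a martingale, so its norm $|\cdot|$
is at most $\sqrt{Ks}\,\nu\le M/2$. With \eqref{eq:sumd} we obtain
\[
\E U\le\theta^2\Big(2M|\beta^K|+M^2-\frac12|\beta^K|^2+K\nu^2\Big)
+\frac12\sum_kd_k=\cO(M^2/\kappa^2).
\]

At $x=x^*$, inequalities \eqref{eq:master} and \eqref{eq:phi} give
$\frac{\mu_K^2}2\|\bar x^K-x^*\|^2\le U+\frac{\mu_0^2}2\|\bar x^0-x^*\|^2$.
For general $x$ we use
\[
\|x-\bar x^0\|^2\le2\|x-x^*\|^2+2\|\bar x^0-x^*\|^2,\qquad
\|x-\bar x^K\|^2\ge\tfrac12\|x-x^*\|^2-\|\bar x^K-x^*\|^2 .
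\]
Since $K\ge16$, we have $\mu_K\ge3\mu_0$. The resulting coefficient of
$\|x-x^*\|^2$ in \eqref{eq:master} is thus at most $-\mu_K^2/8$. Maximizing over
$x$ gives
\[
A\Gap(x_o)\le2U+\tfrac32\mu_0^2\|\bar x^0-x^*\|^2+2\|\Xi\|^2/\mu_K^2 .
\]
We have $|\Xi|\le\mu_K\sqrt K\nu=\mu_KM/\kappa$. By \eqref{eq:start}, the right
side has expectation $\cO(M^2/\kappa^2)$. Hence
\[
\E\Gap(x_o)=\cO\Big(\frac{M^2}{r\kappa^2K^2}\Big)
=\cO\Big(\frac{M^2}{r\Gamma^2}\Big),
\]
which is at most $\eps$ when $C_0$ is large enough.

\paragraph{Operation counts.}
Over the calls of $\Solve$ made directly by Algorithm~\ref{alg:main}, the
parameters $\kappa$ sum to $\cO(\Gamma)$ and the values $\nu^{-2}$ sum to
$\cO(\Gamma^2/M^2)$. By Lemma~\ref{lem:count}, $\Mix$ is applied
$\cO(56^L\Gamma)$ times. Each application takes $\cO(\chi Lm)$ communications,
and $m=\cO(\log(2s))$. This is the communication bound.

By the same lemma, the tolerances of all multilevel estimates satisfy
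$\sum(\nu')^{-2}=\cO((30m)^{3L}\Gamma^2/M^2)$. Since $c\le8s^{1/(2L)}$, both
$m^2\ell^3(30m)^{3L}$ and $c\ell^3(30m)^{3L}$ are $\cO(H)$. Lemma~\ref{lem:ml}
now gives $\E N_i=\cO(HV^2\Gamma^2/(sM^2))$ and parallel oracle time
$\cO(HV^2\Gamma^2/M^2)$.

Finally, the cost of an estimate depends only on its own coins, so $N_i$ is a
sum of independent terms. Every tolerance set by Algorithm~\ref{alg:main} has
$\nu^{-2}=\cO(\sqrt s\,\Gamma/M^2)$. By Lemmas~\ref{lem:count}
and~\ref{lem:ml}, each term lies in $[0,\Lambda]$ with
$\Lambda=\cO(HV^2\sqrt s\,\Gamma/M^2)$. From $\exp(t)\le1+2t$ on $[0,1]$ we get
$\E\exp(N_i/\Lambda)\le\exp(2\E N_i/\Lambda)$. Jensen's inequality gives
\[
\E\max_iN_i\le2\max_i\E N_i+\Lambda\ln n .
\]
If $\Gamma\ge s^{3/2}\ln n$, the last term is $\cO(HV^2\Gamma^2/(sM^2))$. \qed

\section{Proofs of Theorem~\ref{th:mono}, Corollary~\ref{cor} and
Proposition~\ref{prop}}\label{app:rest}

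\begin{proof}[Proof of Theorem~\ref{th:mono}]
Apply Theorem~\ref{th:strong} with regularization $r'=\eps/R^2$ and accuracy
$\eps/2$. Let $\Psi'$ be the function $\Psi$ of the regularized problem. For
$\|x\|\le R$ we have $\Psi(x_o,x)\le\Psi'(x_o,x)+r'R^2/2$, so
$\E\Gap(x_o)\le\eps$. The costs follow from $1/\sqrt{r'\eps}=R/\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $L=\lceil3/\delta\rceil$, the factor $H$ is at most $s^{2\delta/3}$ times a
polynomial in $\log(2s)$ that depends only on $\delta$. So $H=\cO(s^\delta)$.
For the last claim take $s=n$ and $L=\lceil\sqrt{m/\log_2(2m)}\,\rceil$. Then
$\log H$ and $\log(L56^Lm)$ are both $\cO(\sqrt{m\log(2m)})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Assume $\sigma>0$. Take $d_\xi=1$, $d_\zeta=0$ and additive Gaussian noise of
variance $\sigma^2$. For $r>0$, consider the two instances $f_i(x)=\mp gx$ with
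$g=4\sqrt{r\eps}$. For $r=0$, consider $f_i(x)=g\|x\mp R\|$ with $g=8\eps/R$.
The sign is the same at all nodes, and $g\le M$ in both cases.

An output that does not have the sign of the minimizer has gap at least $8\eps$.
By Markov's inequality, the two laws of the output are at total variation
distance at least $3/4$. Each call contributes at most $2g^2/\sigma^2$ to the
Kullback--Leibler divergence between the two transcripts. The chain rule and
Pinsker's inequality give $\sum_i\E N_i\ge9\sigma^2/(16g^2)$.
\end{proof}

\end{document}
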